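\documentclass[letterpaper]{scrartcl}
\usepackage[total={16.2cm,23.5cm}]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Proportionality and the Limits of Compromise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phragm\'en held that a proportional election method must not discourage parties from agreeing on common candidates. We read this as an axiom for approval-based rules that fill $k$ seats and are defined on all profiles: when a new candidate enters, no voter who approves her should end up with fewer representatives. We prove that for every $k$ and $\epsilon>0$, each deterministic single-valued rule satisfying the axiom has an election with $k+1$ candidates whose only loser is the sole choice of a $\frac12-\epsilon$ fraction of the voters. This rests on a theorem about substitutable choice functions, proved using the Borsuk--Ulam theorem: with $n$ voters, they cannot guarantee one seat to every party of $\lfloor n/2\rfloor-k$ voters.

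Lotteries separate the two kinds of proportionality identified by Peters and Skowron. In expectation, the axiom is compatible with an equal distribution of power. Yet in the worst case over all electorates, no lottery satisfying it guarantees a group with $k$ common candidates more average welfare than majoritarian Approval Voting does, and for minorities that guarantee is zero. Finally, we determine up to a constant factor how far a deterministic rule must depart from the axiom. If it guarantees a seat to cohesive groups of relative size $\alpha<\frac14$, then some entrant takes one of her own supporters from at least $1/(4\alpha)$ representatives to at most one.
\end{abstract}

\section{Introduction}

In 1899, Edvard Phragm\'en explained why he distrusted the voting rule of Thorvald Thiele. He imagined two parties that agree to put a common candidate on their ballots, and he computed that Thiele's rule makes the smaller party pay for the whole seat. Such a party would never agree. Among the most important requirements on a proportional method, he wrote, is that it ``must not obstruct such agreements between parties''.\footnote{The translation is taken from \citet{PS20}. For the history, see \citet{Jan16}.}

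\citet{PS20} made this objection the starting point of a distinction between two kinds of proportionality. Thiele's rule, now called Proportional Approval Voting (PAV), distributes \emph{welfare} fairly. Phragm\'en's rule and the Method of Equal Shares distribute \emph{power} fairly. Their axiom of laminar proportionality prescribes the outcome in Phragm\'en's example, and in other profiles where alliances are nested. Much has since been learned about what can be achieved within a single election. In particular, a committee in the core always exists \citep{BGP26}.

Phragm\'en's requirement, however, compares two elections: one without the agreement and one with it. Agreements also need not be nested. We ask whether any proportional rule makes all agreements safe for those who join them. We call a rule \emph{compromise-proof} if the entry of a new candidate never reduces the number of representatives of a voter who approves her.\footnote{This is our reading of the requirement. Phragm\'en's own example concerns a unanimous candidate and the division of the remaining seats.}

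\subsection*{An example}

Ten voters elect $k=2$ members. At first only $a$, $b$, and $d$ are running. Then six voters agree to nominate and approve a further candidate $c$.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
number of voters & 2 & 2 & 2 & 2 & 1 & 1\\
\midrule
ballot before & $\{a\}$ & $\{b\}$ & $\{a,d\}$ & $\{b,d\}$ & $\emptyset$ & $\{a,b\}$\\
ballot after & $\{a,c\}$ & $\{b,c\}$ & $\{a,d\}$ & $\{b,d\}$ & $\{c\}$ & $\{a,b,c\}$\\
\bottomrule
\end{tabular}
\end{center}
Both PAV and Phragm\'en's rule elect $\{a,b\}$ before the agreement and $\{c,d\}$ after it. So does Equal Shares, when completed by Phragm\'en's rule. The last voter had two representatives, and after joining the agreement she has one.

The reason is that $c$ and $d$ are complements. Once $c$ is elected, $d$ covers exactly the voters who are left. Approval Voting (AV), which elects the $k$ most approved candidates, ignores such effects and is compromise-proof. But under AV a bare majority can take every seat. One might hope for a rule in between, which gives up exact proportionality but still ensures that a party with 40\% of the vote gets one of a thousand seats. We show that no deterministic compromise-proof rule does so.

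\subsection*{Compromise and substitutability}

Our axiom is closely tied to a classical one. A rule is \emph{substitutable} if a winner remains a winner when other candidates withdraw. This is the standard condition for the existence of stable matchings \citep{KC82,Rot84}. It is also necessary for path independence \citep{Plo73}, which says that holding a primary among some candidates does not change the result. Substitutable rules are compromise-proof, and the converse holds in sufficiently diverse electorates. Our theorems therefore also limit the representation available in these settings.

The closest published work we know is that of \citet{DP25}, who maintain proportional committees with few changes while candidates come and go. Their algorithms may consult the previous committee, whereas a voting rule sees only the ballots. We also recall a recent preprint of Oh and Peters on a related axiom, resignation monotonicity, which gives a conflict with exact justified representation and a possibility result for fractional committees. We cite it from memory, and claim no novelty for either statement. \citet{Pet18} proves that proportionality conflicts with strategyproofness, which concerns a change to one ballot. Our question is how much representation survives when one accepts an arbitrarily poor approximation of proportionality.

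\subsection*{Summary of the results}

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
class of rules & guarantee & attainable & unattainable\\
\midrule
deterministic, substitutable & a seat for groups of size & $>\frac{n-k+1}{2}$ & $\lfloor \frac n2\rfloor-k$\\[3pt]
deterministic, compromise-proof & a seat for groups of size & $>\frac n2$ & $(\frac12-\epsilon)n$\\[3pt]
randomized, substitutable & average utility, $\alpha<\frac12$ & $\frac kn$ & $\omega(\frac kn\log^2 n)$\\[3pt]
randomized, compromise-proof & average utility, all $n$ & $\max(0,2-\frac1\alpha)\,k$ & anything more\\
\bottomrule
\end{tabular}
\caption{Guarantees with $n$ voters and $k$ seats. In the first two rows, a group approves a common candidate. In the last two, it approves $k$ common candidates and contains at least a fixed fraction $\alpha$ of the voters.}
\label{tab}
\end{table}

Table~\ref{tab} collects the main bounds. For deterministic substitutable rules, the size from which a party can be sure of one seat is $n/2-\Theta(k)$ in large electorates, whereas proportionality would ask for $n/k$ (Theorem~\ref{thm:det} and Proposition~\ref{prop:pick}). It follows that every deterministic rule either shuts out a party of almost half the voters, or lets an entrant harm supporters who make up a constant fraction of the electorate (Theorem~\ref{thm:dichotomy}).

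We then allow lotteries and require the axioms only in expectation. Power can now be shared equally (Proposition~\ref{prop:spend}), but the welfare guarantees do not return. Under any substitutable lottery, there are elections in which 49\% of the voters agree on a full slate, and each of them gets only $O(\log^2 n)$ times what she could be guaranteed alone (Theorem~\ref{thm:lottery}). Hence AV has the best possible worst-case guarantee among compromise-proof lotteries (Theorem~\ref{thm:av}).

Last, we allow deterministic rules to harm an entrant's supporters by a bounded amount. The unavoidable loss is inversely proportional to the size of the groups protected (Theorem~\ref{thm:loss} and Proposition~\ref{prop:greedy}). For justified representation it is of order $k$.

None of the impossibility results assumes anonymity, neutrality, efficiency, or tractability. They do use unrestricted approval ballots, and their proofs consider very large candidate sets.

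\section{The Model and the Axioms}

We write $[n]=\{1,\dots,n\}$, and $D+c$ for $D\cup\{c\}$.

\subsection{Elections and rules}

Fix a committee size $k\ge1$. An \emph{election} $E$ consists of voters $N=[n]$, a finite set $C$ of candidates, and a ballot $A_i\subseteq C$ for each voter. The voters who approve $c$ are her \emph{supporters}. For $D\subseteq C$, the \emph{sub-election} $E[D]$ has the same voters, candidate set $D$, and ballots $A_i\cap D$. Candidate names come from an infinite linearly ordered set, and the rules that we construct break ties by name.

A \emph{committee} is a set $W$ of $\min(k,|C|)$ candidates. The members of $A_i\cap W$ are the \emph{representatives} of voter $i$. A \emph{rule} $f$ assigns to each election a lottery over committees. We write $x_c(E)$ for the probability that $c$ is elected, and $u_i(E)=\sum_{c\in A_i}x_c(E)$ for the \emph{utility} of voter $i$. A rule is \emph{deterministic} if it always returns a single committee $f(E)$ with certainty. Rules with ties are thus considered together with an arbitrary way of breaking them.

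\subsection{Representation}

A group of voters is \emph{cohesive} if its members approve a common candidate. A deterministic rule \emph{protects} the group if at least one member has a representative. It \emph{protects $\alpha$-groups} if in every election it protects all cohesive groups of at least $\alpha n$ voters. For $\alpha=1/k$ this is \emph{justified representation} (JR) \citep{ABC17}. JR is implied by proportional and extended justified representation (PJR and EJR), by the core, and by priceability of a size-$k$ committee \citep{ABC17,SEL17,PS20}.

\subsection{Compromise-proof rules}

\begin{definition}
A rule is \emph{compromise-proof} if $u_i(E)\ge u_i(E[C\setminus\{c\}])$ for every election $E$, every candidate $c$, and every supporter $i$ of $c$.
\end{definition}

\begin{definition}
A rule is \emph{substitutable on $E$} if $x_d(E[D'])\le x_d(E[D])$ whenever $d\in D\subseteq D'\subseteq C$. It is \emph{substitutable} if this holds for every $E$.
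\end{definition}

It suffices to check substitutability for $D'=D+c$.

\begin{lemma}\label{lem:equiv}
\textup{(a)} Every substitutable rule is compromise-proof.
\textup{(b)} Suppose that for each $d\in C$, some voter of $E$ has the ballot $C\setminus\{d\}$. Then every compromise-proof rule is substitutable on $E$.
\end{lemma}
\begin{proof}
(a) When $c$ enters, no old candidate gains probability. The committee does not shrink, so the old candidates lose at most $x_c$ in total. A supporter of $c$ thus loses at most $x_c$ on the old candidates and gains $x_c$.

(b) Let $d\in D$ and $c\notin D$. If $|D|<k$, then $x_d(E[D])=1$ and there is nothing to show. Otherwise the voter with ballot $C\setminus\{d\}$ has utility $k-x_d$ in both $E[D]$ and $E[D+c]$. She approves $c$, so $x_d$ cannot increase.
\end{proof}

We will move between electorates as follows. Let $E$ and $\hat E$ have the same candidates, and let $f$ be substitutable on $\hat E$. Setting $f'(E[D])=f(\hat E[D])$, and defining $f'$ arbitrarily elsewhere, gives a rule that is substitutable on $E$. We call it the \emph{induced rule}.

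We also use the inequality of \citet{Hoe63}. A sum of $h$ independent $\{0,1\}$-valued variables exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/h)$, and the same bound holds for falling short of the mean.

\section{Deterministic Rules}

\subsection{What can be guaranteed}

AV protects cohesive groups of more than $n/2$ voters, because the most approved candidate then has more than $n/2$ supporters. One can do slightly better by handing seats to individual voters. The next rule is a lexicographic choice rule, a class known to be substitutable \citep{CY18}.

\begin{proposition}\label{prop:pick}
For $n\ge k$ voters, there is a deterministic substitutable rule that protects every cohesive group of more than $(n-k+1)/2$ voters.
\end{proposition}
\begin{proof}
In round $j<k$, elect a remaining candidate approved by voter $j$ if there is one, and any remaining candidate otherwise. In round $k$, elect a remaining candidate with the most supporters in $R=\{k,\dots,n\}$. With ties broken by name, each round takes the best remaining candidate in a linear order that does not depend on who else is running.

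Let $P_j$ and $P'_j$ be the first $j$ picks without and with an entrant $c$. Suppose that $P'_{j-1}\subseteq P_{j-1}+c$. If the next pick with $c$ present lies outside $P_{j-1}+c$, then it is the best old candidate outside $P_{j-1}$, so it belongs to $P_j$. By induction $P'_k\subseteq P_k+c$, which gives substitutability.

A cohesive group containing a voter $j<k$ is protected. If a cohesive group is a strict majority of $R$, then a candidate with the most supporters in $R$ is approved by a member of the group, and one such candidate is elected.
\end{proof}

\subsection{No substitutable rule protects groups of $\lfloor n/2\rfloor-k$ voters}

In Proposition~\ref{prop:pick}, each additional seat lowers the threshold by half a voter. We now show that no substitutable rule does substantially better.

The idea is as follows. For each group, we let its representatives withdraw one after another, until the group's own candidate has withdrawn. We then run all these processes at once, each to a different extent. Substitutability implies that at most $k$ candidates can be in the middle of withdrawing. This produces a continuous map with a low-dimensional image, which contradicts the Borsuk--Ulam theorem. That theorem states that every continuous map $g\colon S^d\to\mathbb R^d$ with $g(-z)=-g(z)$ has a zero \citep{Mat03}.

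\begin{theorem}\label{thm:det}
Suppose that $s=\lfloor n/2\rfloor-k\ge1$. Let $E$ be the election with $n$ voters that has one candidate for each set of $s$ voters, approved by exactly those voters. Every deterministic rule that is substitutable on $E$ has a sub-election with $k+1$ candidates in which $s$ voters approve only one and the same candidate, and this candidate loses.
\end{theorem}
\begin{proof}
We identify each candidate with her set of supporters, and write $f(D)$ for $f(E[D])$. It suffices to find $D\subseteq C$ and $V\in D$ such that all members of $f(D)$ are disjoint from $V$. In that case $V$ loses, so $|f(D)|=k$, and substitutability gives $f(f(D)+V)=f(D)$. The sub-election on $f(D)+V$ is then as required. So assume for a contradiction that
\begin{equation}\label{eq:meet}
\text{whenever } V\in D\subseteq C, \text{ some member of } f(D) \text{ intersects } V.
\end{equation}

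\emph{Withdrawal lists.} Fix $V\in C$ and put $D^V_1=C$. Given $D^V_j\ni V$, use \eqref{eq:meet} to choose a winner $c^V_j\in f(D^V_j)$ that intersects $V$. If $c^V_j=V$, stop. Otherwise put $D^V_{j+1}=D^V_j\setminus\{c^V_j\}$ and continue. The list $c^V_1,c^V_2,\dots$ has length at most $|C|$, all its entries intersect $V$, and it ends with $V$.

\emph{A continuous map.} Identify a point $z$ of the unit sphere $S^{2k+1}\subseteq\mathbb R^{2k+2}$ with the polynomial of degree at most $2k+1$ having these coefficients. This polynomial is non-zero, so $z(i)\ne0$ for at least $n-2k-1\ge 2s-1$ voters $i$. At least $s$ of these values have the same sign. Put $h_V(z)=\min_{i\in V}z(i)$. The continuous function
\[ z\mapsto\max_{V\in C}\max\{h_V(z),h_V(-z)\} \]
is therefore positive, and by compactness it is at least some $\delta>0$. Let $t_V(z)=|C|\,h_V(z)/\delta$. We think of $t_V(z)$ as the distance travelled along the list of $V$. Write $\langle y\rangle=\min(1,\max(0,y))$, and for each $c\in C$ define
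\[ \psi_c(z)=\max\bigl\{\langle t_V(z)-j+1\rangle : V\in C,\ c^V_j=c\bigr\}. \]
The maximum is over a non-empty set, since $c$ occurs in her own list. This defines a continuous map $\psi\colon S^{2k+1}\to[0,1]^C$.

\emph{At most $k$ coordinates of $\psi(z)$ lie strictly between $0$ and $1$.} Let $D=\{c:\psi_c(z)<1\}$, and suppose that $0<\psi_c(z)<1$. Then $c=c^V_j$ for some $V$ and $j$ with $t_V(z)>j-1$. All earlier entries of this list have $\psi$-value $1$, so $c\in D\subseteq D^V_j$. Since $c\in f(D^V_j)$, substitutability gives $c\in f(D)$. The set $D$ does not depend on $c$, and $|f(D)|\le k$.

\emph{We have $\psi(z)\ne\psi(-z)$ for all $z$.} Exchanging $z$ and $-z$ if necessary, take $V$ with $h_V(z)\ge\delta$. Then $t_V(z)\ge|C|$, so $\psi_V(z)=1$. If $\psi_V(-z)$ were positive, then $V$ would occur in the list of some $U$ with $h_U(-z)>0$. The polynomial $z$ would be positive on $V$ and negative on $U$, although $V$ intersects $U$. Hence $\psi_V(-z)=0$.

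\emph{The contradiction.} The map $g(z)=\psi(z)-\psi(-z)$ is continuous, odd, and nowhere zero. All but at most $2k$ coordinates of $g(z)$ lie in $\{-1,0,1\}$. Thus $g(z)$ lies in the span of one vector from $\{-1,0,1\}^C$ and at most $2k$ standard basis vectors. There are finitely many such subspaces, each of dimension at most $2k+1$. For each of them, the linear maps $\mathbb R^C\to\mathbb R^{2k+1}$ that are not injective on it form a set of measure zero. So some linear map $\pi$ is injective on all of them. Then $\pi\circ g\colon S^{2k+1}\to\mathbb R^{2k+1}$ is continuous, odd, and nowhere zero, contradicting the Borsuk--Ulam theorem.
\end{proof}

The refutation of \eqref{eq:meet} uses only $|f(D)|\le k$, so a substitutable rule cannot escape by leaving seats empty. The theorem also covers path-independent rules, which satisfy $f(D\cup D')=f(f(D)\cup D')$. Indeed, for $D\subseteq D'$ this identity gives $f(D')\subseteq f(D)\cup(D'\setminus D)$, which is substitutability.

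\paragraph{Related topological bounds.}
The candidates in Theorem~\ref{thm:det} are the vertices of a Kneser graph, in which disjoint sets are adjacent. For rules that elect the first candidate from each of $k$ fixed classes, condition \eqref{eq:meet} says that the classes form a proper coloring, and the theorem of \citet{Lov78} applies. Our use of general position follows the proof of that theorem by \citet{Gre02}. Bounds of about half the chromatic number are known for local colorings \citep{ST06} and for representations over matroids \citep{AM21}. A similar dimension count is used in learning theory by \citet{CMW25}. The withdrawal lists are what lets us apply this method to an arbitrary substitutable rule.

\subsection{No compromise-proof rule protects $\alpha$-groups for $\alpha<1/2$}

We could now apply Lemma~\ref{lem:equiv}(b), but this would exhibit only one harmed voter in a huge electorate. Random ballots give a stronger conclusion.

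\begin{theorem}\label{thm:dichotomy}
Let $\epsilon=1/r$ for an integer $r\ge3$, and let $n=2200\,r^2k^2$. For every deterministic rule there is an election with $n$ voters in which one of the following happens.
\begin{enumerate}
\item[\textup{(i)}] There are $k+1$ candidates, and at least $(\frac12-\epsilon)n$ voters approve the loser and nobody else.
\item[\textup{(ii)}] Some candidate has at least $\epsilon n/32$ supporters who would each have more representatives if she did not run.
\end{enumerate}
In particular, \textup{(i)} happens for every deterministic compromise-proof rule.
\end{theorem}
\begin{proof}
Let $E$ be the election of Theorem~\ref{thm:det} with $n_0=2rk$ voters. Thus $s=(r-1)k$ and $|C|\le2^{n_0}$. Call $(c,W,W')$ a \emph{violation} if $W$ and $W'$ are sets of $k$ candidates, $c\notin W$, and $W'\not\subseteq W+c$. A ballot $A$ is \emph{harmed} by it if $c\in A$ and $|A\cap W'|<|A\cap W|$.

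A uniformly random ballot is harmed by a given violation with probability at least $\frac1{16}$. To see this, let $p=|W\setminus W'|=|W'\setminus W|$, and condition on the event $c\in A$, which has probability $\frac12$. If $c\notin W'$, then $p\ge1$, and by symmetry the conditional probability of harm is $\frac12(1-\binom{2p}{p}4^{-p})\ge\frac14$. If $c\in W'$, then $p\ge2$. Count the approved members of $W\setminus W'$ together with the unapproved members of $W'\setminus(W+c)$. This count is binomial with parameters $2p-1$ and $\frac12$, and harm means that it is at least $p+1$. The conditional probability is $\frac12-\binom{2p-1}{p}2^{1-2p}\ge\frac18$.

Put $M=1100k$ and draw $z=Mn_0$ random ballots independently. By Hoeffding's inequality, a given violation harms fewer than $z/32$ of them with probability at most $e^{-z/512}$. There are at most $2^{n_0(2k+1)}\le2^{3kn_0}<e^{z/512}$ violations. So we can fix $z$ ballots of which every violation harms at least $z/32$.

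Let $\hat E$ consist of these $z$ voters and $(r-1)M$ copies of each voter of $E$. It has $rMn_0=n$ voters, and $z=\epsilon n$. If $f$ is not substitutable on $\hat E$, then $(c,f(\hat E[D]),f(\hat E[D+c]))$ is a violation for some $D$ and $c\notin D$, and (ii) holds in $\hat E[D+c]$. Otherwise Theorem~\ref{thm:det} applies to the induced rule. The copies of its $s$ voters form a fraction $(1-\epsilon)^2/2\ge\frac12-\epsilon$ of the electorate, which gives (i).
\end{proof}

\section{Lotteries}

\subsection{Power can be shared equally}

The rule in Proposition~\ref{prop:pick} gives whole seats to a few voters. A lottery can instead give each voter an equal fraction of the seats. We adapt the eating procedure of \citet{BM01}.

If $|C|\le k$, elect everyone. Otherwise each voter lists her approved candidates by name, followed by the others by name. During the time interval $[0,k/n]$, she pays at rate one to the first candidate on her list who is not \emph{full}, that is, who has not yet collected one dollar. Let $x_c$ be the amount that $c$ collects. The vector $x$ lies in $[0,1]^C$ and sums to $k$, so it is a convex combination of committees. We call any rule with these probabilities \emph{Simultaneous Spending}. It is priceable in a fractional sense: all voters have the same budget, all seats have the same price, and a voter pays for an unapproved candidate only when all her approved candidates are certain to win.

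\begin{proposition}\label{prop:spend}
Simultaneous Spending is substitutable. If at least $\ell n/k$ voters approve $\ell$ common candidates, then the expected number of winners approved by at least one of them is at least $\ell$. Every voter who approves at least $k/n$ candidates has utility at least $k/n$.
\end{proposition}
\begin{proof}
Compare the runs without and with an entrant. Let $\tau_d$ and $\tau'_d$ be the times at which an old candidate $d$ becomes full in the two runs, or $\infty$ if she never does. Suppose that $\tau'_d<\tau_d$ for some $d$, and choose such a $d$ with $\tau'_d$ least. At any time before $\tau'_d$, each old candidate who is full in the second run is full in the first. So every voter paying $d$ in the second run also pays $d$ in the first. This gives $\tau_d\le\tau'_d$, a contradiction. Hence $\tau_d\le\tau'_d$ for all $d$. The same comparison now shows that a candidate who never becomes full in the first run collects no more in the second. This proves substitutability.

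For the second claim, either the $\ell$ common candidates all become full, or the group spends at least $\ell$ dollars on approved candidates. Likewise, either all candidates in $A_i$ become full, or voter $i$ spends $k/n$ on them.
\end{proof}

Thus PJR can be met in expectation by a compromise-proof rule.

\subsection{No substitutable lottery gives minorities proportional welfare}PJR counts the seats of a group, even if each seat pleases only one member. Welfare proportionality asks that the members benefit from each other's spending. If a fraction $\alpha$ of the voters agree on $k$ candidates, their average utility should be about $\alpha k$, as it is under PAV \citep{Sko21}. A substitutable rule can promise almost none of this benefit.

\begin{theorem}\label{thm:lottery}
For every $\epsilon\in(0,\frac12)$ there is a constant $K$ such that, for all large enough $n$ and all $k$, some election $E$ with $n$ voters has the following property. Every rule that is substitutable on $E$ has a sub-election in which at least $(\frac12-\epsilon)n$ voters approve $k$ common candidates, and each of them has utility at most $K(\ln n)^2\,k/n$.
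\end{theorem}

By Proposition~\ref{prop:spend}, this is tight up to the factor $K(\ln n)^2$. The proof is in the appendix, and we describe its idea here. After averaging over permutations of the voters, the rule treats symmetric candidates alike. Suppose that a candidate is approved by many members of a group $V$. We place her in a large symmetric family whose other members mostly have fewer supporters in $V$. Within that family she wins with small probability, and by substitutability this remains true in every larger election. We then hide the new candidates in the same way, and repeat.

\subsection{Approval Voting has the optimal guarantee}

\begin{theorem}\label{thm:av}
Let $\alpha\in(0,1)$ and $g=\max(0,2-1/\alpha)\,k$. Consider groups of at least $\alpha n$ voters who approve $k$ common candidates.
\begin{enumerate}
\item[\textup{(a)}] AV is compromise-proof and gives every such group average utility at least $g$.
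\item[\textup{(b)}] For every compromise-proof rule and every $\eta>0$, there is an election in which such a group has average utility at most $g+\eta$. If $\alpha<\frac12$, every member of the group has utility at most $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) AV is clearly substitutable. Let $S$ be such a group. Since $k$ candidates have at least $|S|$ supporters, so does every winner. Hence every winner has at least $2|S|-n\ge(2-1/\alpha)|S|$ supporters in $S$.

(b) If $\alpha<\frac12$, put $\beta=0$. Otherwise choose a rational $\beta\in(2\alpha-1,1)$ with $\beta k/\alpha\le g+\eta/2$. In both cases we can fix $\epsilon\in(0,\frac12)$ with
\begin{equation}\label{eq:beta}
\beta+(1-\beta)(\tfrac12-\epsilon)>\alpha.
\end{equation}
Take the election $E$ of Theorem~\ref{thm:lottery}, with $n$ so large that $K(\ln n)^2k/n\le\eta/2$. Let $\hat E$ consist of $M$ copies of each voter of $E$, of $\beta Mn/(1-\beta)$ voters who approve everyone, and of one voter with ballot $C\setminus\{d\}$ for each $d\in C$. Here $M$ is large and makes the second number an integer.

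By Lemma~\ref{lem:equiv}(b), the rule is substitutable on $\hat E$. Apply Theorem~\ref{thm:lottery} to the induced rule. Let $S$ consist of the copies of the resulting voters, together with the $\beta Mn/(1-\beta)$ voters who approve everyone. The group $S$ approves $k$ common candidates. For large $M$ it contains at least a fraction $\alpha$ of the electorate, by \eqref{eq:beta}. The copies have utility at most $\eta/2$. The other members have utility $k$ and form at most a fraction $\beta/\alpha$ of $S$. So the average is at most $\beta k/\alpha+\eta/2\le g+\eta$. If $\alpha<\frac12$, there are no other members.
\end{proof}

In particular, for $k\ge3$ no compromise-proof rule returns only committees satisfying JR. Take $\alpha=\frac25$ and $\eta=\frac16$. Some committee in the lottery then represents at most a sixth of the group, which leaves a cohesive third of the electorate without any representative.

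\section{Bounded Losses}

A designer might accept that an entrant's supporters occasionally lose a seat or two. For deterministic rules, a tolerance of $t$ seats buys protection only for groups of relative size about $1/t$, however large the committee is.

\begin{proposition}\label{prop:greedy}
For $\alpha\in[1/k,1]$, there is a deterministic rule that protects $\alpha$-groups and under which an entrant unseats at most $1/\alpha$ members.
\end{proposition}
\begin{proof}
Let $t=\lfloor1/\alpha\rfloor$. Fill $t$ seats greedily, each time electing a remaining candidate with the most supporters who are not yet represented. Fill the other seats by name. If a cohesive group of $\alpha n$ voters were left unrepresented, then each greedy pick would have covered at least $\alpha n$ new voters. This would require $(t+1)\alpha n>n$ voters.

If an entrant is not picked greedily, the greedy picks do not change, and she unseats at most one member. If she is picked greedily, the first $k-t$ old candidates by name are elected both before and after her entry.
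\end{proof}

For the lower bound we build two elections that differ by one exit and one entry, such that the second is a shifted copy of the first. To make the rule shift its committee as well, we use Ramsey's theorem, as is done for local algorithms \citep{NS95}. We need the following form \citep{Ram30}: given $p$ and a number of colors, there is an $R$ such that every coloring of the $p$-subsets of $[R]$ is constant on the $p$-subsets of some $(p+1)$-set. The ballots are a finite version of a Rokhlin tower from ergodic theory.

\begin{theorem}\label{thm:loss}
Let $0<\alpha<\frac14$, and let $f$ be a deterministic rule that protects $\alpha$-groups. There is an election in which the entry of one candidate takes one of her supporters from at least $1/(4\alpha)$ representatives to at most one.
\end{theorem}
\begin{proof}
Choose an integer $L>\max(k,1/\alpha)$ so large that $\frac{L-k}{2\alpha L}>\lceil\frac1{2\alpha}\rceil-1$, and let $h=\lfloor\alpha L\rfloor+1$. Since $h/L>\alpha$, we can choose a multiple $b$ of $L$ with
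\[ \theta=\frac hL\cdot\frac{b-L}{b+L-1}>\alpha. \]
Let $R$ be given by Ramsey's theorem for subsets of size $b+L-1$ and $\binom Lk$ colors.

\emph{The election.} The candidates are the $b$-subsets of $[R]$. For each ranking of $[R]$ there are $M$ \emph{regular} voters. Such a voter approves $\{i_1<\dots<i_b\}$ if her highest-ranked element of this set is $i_p$, where $p$ is congruent to one of $1,\dots,h$ modulo $L$. We also add one voter for every possible ballot. We take $M$ so large that a fraction $\theta$ of the regular voters is at least a fraction $\alpha$ of all voters.

\emph{Winners must be spread out.} For $J=\{j_1<\dots<j_{b+L-1}\}\subseteq[R]$, consider the sub-election on the $L$ candidates $c_t=\{j_{t+1},\dots,j_{t+b}\}$, for $t=0,\dots,L-1$. Let $\Omega(J)$ be the set of indices of the $k$ winners.

Suppose that a regular voter's highest-ranked element of $J$ is $j_p$, with $L<p\le b$. This element belongs to every $c_t$, in position $p-t$. So she approves $c_t$ exactly when $p-t\in\{1,\dots,h\}$ modulo $L$. For each $t$, the voters of this kind who approve $c_t$ form a fraction $\theta$ of the regular voters. They approve only candidates with indices in $t-h+1,\dots,t+h-1$ modulo $L$. Since $f$ protects them, one of these indices lies in $\Omega(J)$.

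Hence every cyclic run of losing indices has length at most $2h-2\le2\alpha L$. There are $L-k$ losing indices, so the number of maximal runs is at least $\frac{L-k}{2\alpha L}$. Being an integer, it is at least $\frac1{2\alpha}$. Each maximal run is followed by a different index $t\in\Omega(J)$ with $t-1\notin\Omega(J)$. Thus, as sets of integers,
\begin{equation}\label{eq:runs}
|\Omega(J)\setminus(\Omega(J)+1)|\ge\tfrac1{2\alpha}.
\end{equation}

\emph{Shifting.} Color each $J$ by $\Omega(J)$. By the choice of $R$, there is a set $\{j_1<\dots<j_{b+L}\}$ whose subsets of size $b+L-1$ all have the same color $\Omega$. Define $c_0,\dots,c_L$ from this set as above. The committee elected from $c_0,\dots,c_{L-1}$ is $W_1=\{c_t:t\in\Omega\}$. The committee elected from $c_1,\dots,c_L$ is $W_2=\{c_{t+1}:t\in\Omega\}$. Let $W$ be the committee elected from $c_0,\dots,c_L$. All three have size $k$, so \eqref{eq:runs} gives
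\[ \tfrac1{2\alpha}\le|W_1\setminus W_2|\le|W_1\setminus W|+|W\setminus W_2|=|W_1\setminus W|+|W_2\setminus W|. \]
So the entry of $c_L$ into the first election, or of $c_0$ into the second, unseats at least $1/(4\alpha)$ members. The voter who approves exactly the entrant and the unseated members is as required.
\end{proof}

For $k\ge5$, every deterministic rule satisfying JR therefore lets some agreement take a participant from at least $k/4$ representatives to at most one.

\section{Conclusion}

Once Phragm\'en's requirement is extended to arbitrary agreements, it tells against his own rule as well as Thiele's. No deterministic rule can satisfy it while protecting cohesive groups of any fixed relative size below one half. Among lotteries, the requirement does distinguish the two philosophies described by \citet{PS20}. An equal distribution of power is compatible with it, but no welfare guarantee beyond that of AV holds in all electorates.

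Several questions remain. The threshold for deterministic substitutable rules lies between roughly $n/2-k$ and $n/2-k/2$, and we do not know its exact value. Can the logarithmic factor in Theorem~\ref{thm:lottery} be removed? Theorem~\ref{thm:loss} uses extremely large elections and does not cover lotteries. Is there a lottery over JR committees under which an entrant's supporters lose only a bounded number of representatives in expectation? Finally, it would be useful to know on which structured domains of ballots all agreements can be made safe without giving up proportionality.

\appendix
\section{Proof of Theorem~\ref{thm:lottery}}

We prove the theorem with $2\epsilon$ in place of $\epsilon$, where $0<\epsilon<\frac14$.

\subsection{Symmetrization}

For every $S\subseteq N$, the election $E$ has $k$ candidates \emph{of type $S$}, whose supporters are exactly the members of $S$. A non-empty family $\cC$ of subsets of $N$ stands for the sub-election on all candidates whose type is in $\cC$. Let $y_S(\cC)$ be the expected number of winners of type $S$ in this sub-election, divided by $k$. Define
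\[ \mu_S(\cC)=\frac1{n!}\sum_\pi y_{\pi S}(\pi\cC), \]
where $\pi$ ranges over the permutations of $N$. For $\mathcal B\subseteq\cC$, write $\mu(\mathcal B;\cC)=\sum_{S\in\mathcal B}\mu_S(\cC)$. Then $\mu(\cC;\cC)=1$, and $\mu$ has two further properties.
\begin{itemize}
\item \emph{Monotonicity}: if $\mathcal B\subseteq\cC\subseteq\cC'$, then $\mu(\mathcal B;\cC')\le\mu(\mathcal B;\cC)$.
\item \emph{Invariance}: $\mu_{\pi S}(\pi\cC)=\mu_S(\cC)$ for every permutation $\pi$.
\end{itemize}
We will find a family $\cC$ and a set $V\in\cC$ with $|V|\ge(\frac12-\epsilon)n$ such that
\begin{equation}\label{eq:goal}
\sum_{S\in\cC}\mu_S(\cC)\,|S\cap V|\le K_0(\ln n)^2,
\end{equation}
where $K_0$ depends only on $\epsilon$. This suffices. By the definition of $\mu$, there is then a permutation $\pi$ such that the members of $\pi V$ have total utility at most $kK_0(\ln n)^2$ in the sub-election $\pi\cC$. They approve the $k$ candidates of type $\pi V$, and all but $\epsilon n$ of them have utility at most $kK_0(\ln n)^2/(\epsilon n)$.

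\subsection{The hiding step}

Fix $V\subseteq N$, and call $S\cap V$ the \emph{trace} of $S$. A \emph{state} is a pair $(\cC,\cL)$ with $V\in\cC$ and $\cL\subseteq\cC$. The members of $\cL$ are \emph{live}, and so are their traces. The \emph{error} of the state is $\mu(\cC\setminus\cL;\cC)$. We want a state with small error in which all live traces are small.

A live trace $T$ has \emph{stand-ins of order $q$} if there are injections $\phi_1,\dots,\phi_{q-1}\colon T\to N\setminus V$ whose images are disjoint from each other and from every live set with trace $T$. We let $\phi_0$ be the identity on $T$.

\begin{lemma}\label{lem:hide}
Let $V$ be partitioned into cells, and let $t\ge0$. Let $(\cC,\cL)$ be a state in which every live trace $T$ is a union of $h_T$ cells and has stand-ins of order $q$. Then there is a state $(\cC',\cL')$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Each member of $\cL'$ arises from a member of $\cL$ by replacing each cell $B$ of its trace by one of $\phi_0(B),\dots,\phi_{q-1}(B)$. Its own trace has at most $t$ cells.
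\item[\textup{(b)}] The error increases by at most $\sum_T\Pr[\mathrm{Bin}(h_T,1/q)>t]$, where the sum is over the distinct live traces of $(\cC,\cL)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a live trace $T$, let the group $G_T=(\mathbb Z/q\mathbb Z)^{h_T}$ act on $N$ as follows. An element $g=(g_B)_B$ sends $\phi_j(i)$ to $\phi_{j+g_B}(i)$ whenever $i$ lies in the cell $B$ of $T$, and fixes all other voters. Let $\cK_T$ consist of the sets $gS$, where $g\in G_T$ and $S$ is live with trace $T$. Put $\cC'=\cC\cup\bigcup_T\cK_T$. Let $\cL'$ consist of the members of $\bigcup_T\cK_T$ whose trace has at most $t$ cells. Then (a) holds.

Fix $S\in\cK_T$, and let $g\in G_T$ be uniformly random. The trace of $gS$ consists of cells of $T$, each included independently with probability $1/q$. Since $G_T$ maps $\cK_T$ onto itself, monotonicity and invariance give
\[ \mu(\cK_T\setminus\cL';\cC')\le\mu(\cK_T\setminus\cL';\cK_T)=\sum_{S\in\cK_T}\mu_S(\cK_T)\Pr[gS\notin\cL']=\Pr[\mathrm{Bin}(h_T,1/q)>t]. \]
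As $\cL\subseteq\bigcup_T\cK_T$, the family $\cC'\setminus\cL'$ is covered by $\cC\setminus\cL$ and the families $\cK_T\setminus\cL'$. By monotonicity, $\mu(\cC\setminus\cL;\cC')$ is at most the old error. This proves (b).
\end{proof}

\subsection{Iterating the step}

We apply Lemma~\ref{lem:hide} in two phases, using ever finer cells. Set
\[ v=\lceil1100/\epsilon\rceil,\qquad w=9v^4,\qquad r=\lceil\log_2\sqrt w\rceil,\qquad m_\ell=\lceil\ln n\rceil\,w^\ell,\qquad b=m_r/v^2. \]
Thus $v$, $w$, and $r$ depend only on $\epsilon$, and $b$ is an integer with $\ln n\le b=O_\epsilon(\ln n)$. Let $J$ be the largest integer with $32^Jm_r\le\epsilon n/2$. For large $n$ we have $0\le J\le\ln n$.

Choose $V\subseteq N$ whose size is the least multiple of $32^Jm_r$ that is at least $(\frac12-\epsilon)n$. Then $n-2|V|\ge\epsilon n$. Give each $i\in V$ a distinct partner $\bar\imath\in N\setminus V$. The at least $\epsilon n$ remaining voters are \emph{spare}. We start with the state $(\{V\},\{V\})$, which has error $0$, and with a partition of $V$ into $m_0$ equal cells.

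\paragraph{First phase.}
Let $\gamma_\ell=2^{-\ell}+2/\sqrt w$. We maintain the following after $\ell$ steps. There are $m_\ell$ equal cells, each live trace $T$ is a union of at most $\gamma_\ell m_\ell$ cells, and the only live set with trace $T$ is $T\cup\{\bar\imath:i\in V\setminus T\}$.

For the next step, split each cell into $w$ equal cells. Apply Lemma~\ref{lem:hide} with $q=2$, with $\phi_1(i)=\bar\imath$, and with $t=\gamma_{\ell+1}m_{\ell+1}$. Part (a) preserves the invariant. We have $h_T\le\min(1,\gamma_\ell)\,m_{\ell+1}$ and $\gamma_{\ell+1}=\gamma_\ell/2+1/\sqrt w$. Hence $t\ge h_T/2+m_{\ell+1}/\sqrt w$, and Hoeffding's inequality gives
\[ \Pr[\mathrm{Bin}(h_T,\tfrac12)>t]\le\exp(-2m_{\ell+1}/w)=\exp(-2m_\ell). \]
There are at most $2^{m_\ell}$ live traces, so the error grows by at most $e^{-m_\ell}\le1/n$.

After $r$ steps, $\gamma_r\le3/\sqrt w=1/v^2$. So every live trace consists of at most $b$ of the $m_r$ cells. No spare voter has been used.

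\paragraph{Second phase.}
We maintain the following after $j$ further steps. There are $32^jm_r$ equal cells, each live trace is a union of at most $(j+1)b$ cells, and the number of live traces is at most
\[ M_j=\bigl(e\,v^2\,10^{j(j+3)}\bigr)^b. \]
We use the standard bound $\sum_{i\le t}\binom hi\le(eh/t)^t$, valid for integers $1\le t\le h$. With $h=m_r$ and $t=b$, it gives the invariant for $j=0$.

In step $j\in[J]$, split each cell into $32$ equal cells, and apply Lemma~\ref{lem:hide} with
\[ t=(j+1)b \qquad\text{and}\qquad q_j=v\,10^{j+2}. \]
The stand-ins come from a pool of spare voters not used in any earlier step, and all traces share this pool. Before the step, a live trace has at most $jb\,|V|/(32^{j-1}m_r)=j|V|/(32^{j-1}v^2)$ voters. A pool of $q_j$ times this size suffices. There are enough spare voters for all the pools, since
\[ \sum_{j\ge1}\frac{q_j\,j\,|V|}{32^{j-1}v^2}=\frac{1000\,|V|}{v}\sum_{j\ge1}j\Bigl(\frac5{16}\Bigr)^{j-1}=\frac{1000\,|V|}{v}\cdot\frac{256}{121}\le\frac{1100\,n}{v}\le\epsilon n. \]

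After the split, a live trace has $h_T\le32jb\le32t$ cells. So there are at most $(32e)^t\le100^t$ ways to keep at most $t$ of them. The new number of live traces is therefore at most $M_{j-1}100^t=M_j$, as required. A union bound over sets of $t$ cells also gives $\Pr[\mathrm{Bin}(h_T,1/q_j)>t]\le100^tq_j^{-t}$. Hence the error grows by at most
\[ M_j\,q_j^{-t}=\left(\frac{e\,v^2\,10^{j(j+3)}}{v^{j+1}\,10^{(j+1)(j+2)}}\right)^b\le\Bigl(\frac e{100}\Bigr)^b\le\frac1n. \]

\paragraph{The final state.}
At the end, the error is at most $(r+J)/n$. By the choice of $J$ we have $32^Jm_r>\epsilon n/64$, so each cell contains at most $32/\epsilon$ voters. Splitting the sum in \eqref{eq:goal} into live and other sets, we obtain
\[ \sum_{S\in\cC}\mu_S(\cC)\,|S\cap V|\le(J+1)\,b\cdot\frac{32}{\epsilon}+\frac{r+J}{n}\cdot|V|=O_\epsilon\bigl((\ln n)^2\bigr). \]
This establishes \eqref{eq:goal}, and with it the theorem. \qed

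\end{document}
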